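# Sharp iteration thresholds for conjugate gradient sampling in two-factor crossed models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pandolfi, Papaspiliopoulos and Zanella proposed sampling the coefficients of large mixed models with a number of conjugate gradient (CG) iterations that does not grow with the dimension $p$. Their analysis concerns the relative error of the linear solver. We determine how many iterations are needed for the distribution of the output to be correct. We consider the Gaussian two-factor model on a random biregular design with fixed degrees at least three, centered responses drawn from the model, and Jacobi-preconditioned CG started at zero. The total variation distance to the posterior falls from one to zero within a bounded window around $\log p/(2\log\rho^{-1})$ iterations, for an explicit $\rho$. When the two degrees are equal, the Gibbs update of the variance components has its own cutoff, at half that value plus a $\log\log p$ term. With a bounded number of iterations the Gibbs sampler is inconsistent. Finally, before the cutoff, no solver that passes messages along the design and broadcasts a limited number of bits can match the error of CG while saving more than a constant number of rounds.

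## 1 Introduction

Crossed random effects are common in recommendation systems, surveys and educational data, where each factor may have thousands of levels. Gibbs samplers for such models repeatedly draw $p$ regression coefficients from a Gaussian distribution with precision matrix
$$Q=T+\tau V^TV. \tag{1}$$
Here $T$ is the prior precision, $\tau$ is the noise precision and $V\in\mathbb R^{N\times p}$ is a sparse design matrix.

Pandolfi, Papaspiliopoulos and Zanella (2024), henceforth PPZ, observed that the Cholesky factor of $Q$ is typically dense, and proposed to use CG instead. Their Theorem 4 bounds an effective condition number on random biregular designs. From such bounds they conclude that a constant number of iterations gives an approximate sample at cost $O(N)$.

We ask how far this conclusion can be strengthened. A small relative error in a $p$-dimensional vector need not make its distribution close to the target. The question is also not settled by comparing covariance matrices. CG chooses its coefficients from the random right-hand side, so its output is not Gaussian.

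For two factors on a random biregular design, under the assumptions of Section 3, we identify the exact convergence rate $\rho$ and two thresholds,
$$k_\theta=\frac{\log p}{2\log\rho^{-1}},\qquad k_T=\frac{k_\theta}{2}+\frac{\log\log p}{2\log\rho^{-1}}. \tag{2}$$
The law of the coefficients becomes correct at $k_\theta+O(1)$ iterations, so an accurate CG draw costs $\Theta(N\log N)$. The Gibbs update of the precisions is incorrect before $k_T+O(1)$ iterations and, for equal degrees, correct afterwards. We also show that local preconditioning and nonlinear message passing cannot improve the rate $\rho$ per round of communication, as long as few bits are shared globally.

The paper is organized as follows. Section 2 describes the sampler and relates its error to total variation for an arbitrary Gaussian target. Section 3 introduces the model. Sections 4 and 5 establish the two thresholds, and Section 6 gives the lower bound for local solvers. Sections 7 and 8 discuss related work and limitations. A list of symbols and all proofs are in the appendices.

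## 2 The conjugate gradient sampler

### 2.1 The algorithm

To sample from $\mathcal N(Q^{-1}m,Q^{-1})$, one draws $b\sim\mathcal N(m,Q)$ and solves $Q\theta=b$ (Papandreou and Yuille, 2010; Nishimura and Suchard, 2023). The CG sampler returns the $k$-th iterate $\theta^k$ in place of $\theta$. Throughout, CG starts from zero, runs in exact arithmetic and uses a positive definite preconditioner $M$.

It is convenient to change coordinates. Put
$$\bar Q=M^{-1/2}QM^{-1/2},\qquad x=M^{1/2}\theta,\qquad x^k=M^{1/2}\theta^k,\qquad \xi=\bar Q^{1/2}x.$$
Then $\xi=a+g$, where $a$ is its mean and $g$ is standard normal.

Let $\mathcal P_k$ be the polynomials of degree at most $k$, and let $\mathcal P_k^1$ be those with $f(0)=1$. The defining property of CG is that $x-x^k=q_k(\bar Q)x$, where $q_k$ minimizes $\|f(\bar Q)\xi\|$ over $f\in\mathcal P_k^1$. We write $e_k=q_k(\bar Q)\xi$, so that $\|e_k\|=\|\theta^k-\theta\|_Q$. The normal equations are
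$$e_k^Tf(\bar Q)\xi=0\qquad\text{for all }f\in\mathcal P_k\text{ with }f(0)=0. \tag{3}$$
In these coordinates the target is the law of $\xi$, and the sampler returns $F(\xi)=\xi-e_k$.

### 2.2 From solver error to total variation

Fix an orthonormal eigenbasis of $\bar Q$, with eigenvalues $\mu_i$ and coordinates $\xi_i$. If $k$ is at least the number of distinct eigenvalues, CG is exact and we take $q_k(\bar Q)=0$. Otherwise the nonlinear map $F$ has the following structure.

**Lemma 1.** *Let $k$ be smaller than the number of distinct eigenvalues. On the open set*
$$\Omega=\{\xi:\ \xi_i\ne0\text{ for all }i,\ \|q_k(\bar Q)\|_{\rm op}<1/2\},$$
*the map $F$ is smooth and injective. Its derivative is $I-(I-2P)q_k(\bar Q)$, where $P$ is the orthogonal projector onto the span of $\bar Q\xi,\dots,\bar Q^k\xi$.*

A change of variables then gives a guarantee that does not involve the dimension.

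**Theorem 1.** *Consider any sequence of Gaussian targets, preconditioners and deterministic iteration counts $k\ge1$. If $k^2\|\theta^k-\theta\|_Q\to0$ in probability, then the total variation distance between the laws of $\theta^k$ and $\theta$ tends to zero.*

For the designs below we remove the factor $k^2$ and prove a converse.

## 3 Two-factor crossed effects models

**Model 1.** Observation $i\in\{1,\dots,N\}$ has level $g_j[i]\in\{1,\dots,G_j\}$ in factor $j\in\{1,2\}$, and
$$y_i\mid\theta\sim\mathcal N\big(\theta_0+\theta_{1,g_1[i]}+\theta_{2,g_2[i]},\ \tau^{-1}\big),\qquad \theta_{j,g}\sim\mathcal N(0,T_j^{-1}),$$
all independently. The intercept $\theta_0$ has a flat prior.

Here $p=1+G_1+G_2$, and the posterior precision is (1). The right-hand side is generated as
$$b=\tau V^Ty+T^{1/2}\zeta+\sqrt\tau\,V^T\eta, \tag{4}$$
with independent standard normal vectors $\zeta$ and $\eta$. As in PPZ, we use the Jacobi preconditioner $M=\mathrm{Diag}(Q)$.

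### 3.1 Design assumptions

The design graph has one vertex for each level and one edge for each observation. The following assumptions hold in Sections 4–6.

1. The design graph is uniform among simple bipartite graphs in which each level of factor $j$ has degree $d_j$.
2. The degrees $d_1,d_2\ge3$ and the precisions $T_1,T_2,\tau>0$ are fixed, while $N=d_1G_1=d_2G_2\to\infty$.
3. The responses are drawn from Model 1, with any value of the intercept, and are then centered.

Centering only translates the posterior of $\theta_0$. It is equivalent to starting CG with the intercept set to the mean response.

Let $\beta=\sqrt{(d_1-1)(d_2-1)}$, and define $\rho\in(0,1)$ by
$$\rho^2+\rho^{-2}=\frac{(d_1+T_1/\tau)(d_2+T_2/\tau)-d_1-d_2+2}{\beta}. \tag{5}$$
The right-hand side exceeds $\beta+\beta^{-1}$, so
$$\beta\rho^2<1. \tag{6}$$
We can therefore fix $\delta>0$ such that $\bar k=\lfloor(1+\delta)k_\theta\rfloor$ satisfies $\beta^{\bar k}\le p^{1-\delta}$.

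We write $s_k=\sqrt p\,\rho^k$. Positive constants $c$ and $C$ may change from line to line and depend only on the fixed parameters.

## 4 Convergence of the sampler on random designs

### 4.1 The rate of convergence

**Proposition 1.** *With probability tending to one, for all $k\le\bar k$,*
$$\|\theta^k-\theta\|_Q\ge c\,s_k\qquad\text{and}\qquad \mathbb E\big[\|\theta^k-\theta\|_Q^2\mid V\big]\le C s_k^2 .$$

Thus the relative error is of order $\rho^k$ in this range, in agreement with the dimension-free behavior described by PPZ.

The proof needs no bound on the spectral gap of the random graph. A ball of radius $\bar k$ contains only $O(p^{1-\delta})$ levels. Hence polynomials of degree at most $\bar k$ behave, in mean square, as they do on the infinite biregular tree.

### 4.2 Cutoff in total variation

Let $D_k$ be the total variation distance between the conditional law of $\theta^k$ given $(V,y)$ and the posterior distribution of $\theta$.

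**Theorem 2.** *Under the assumptions of Section 3.1, let $k=k(p)$ be deterministic.*

*(a) If $k-k_\theta\to-\infty$, then $D_k\to1$ in probability.*

*(b) If $k-k_\theta\to+\infty$, then $D_k\to0$ in probability.*

In particular, after any fixed number of iterations a single draw of the sampler can be distinguished from a posterior draw with vanishing error probability. Since each iteration costs $\Theta(N)$, an accurate draw costs $\Theta(N\log N)$.

**Remark 1.** The coefficient of $\log p$ can be small. For $d_1=d_2=20$ and $T_1=T_2=\tau=1$, equation (5) gives $k_\theta\approx0.33\log p$. Theorem 2 is therefore compatible with the good numerical performance reported by PPZ.

## 5 Application to Gibbs sampling

Give $T_j$ a gamma prior with fixed shape $\alpha_j$ and rate $\nu_j$. The Gibbs sampler then draws, independently for $j=1,2$,
$$T_j'\sim\mathrm{Gamma}\big(\alpha_j+G_j/2,\ \nu_j+\|\theta_j\|^2/2\big). \tag{7}$$
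This update uses only two squared norms. The next lemma, which holds for any positive definite system, quantifies the classical fact that CG iterates are shorter than the solution.

**Lemma 2.** *If $e_k\neq0$, then $q_k$ has $k$ zeros $\lambda_1,\dots,\lambda_k$ between the extreme eigenvalues of $\bar Q$, and*
$$\|x\|^2-\|x^k\|^2=\|x-x^k\|^2+2\|e_k\|^2\sum_{l=1}^k\lambda_l^{-1}.$$

In our model the deficit is of order $kp\rho^{2k}$ for $1\le k\le\bar k$, while the update (7) detects changes of order $\sqrt p$. These quantities balance at $k=k_T$.

Let $D_k'$ be the total variation distance, given $(V,y)$, between the laws of $(T_1',T_2')$ obtained by using $\theta^k$ and by using $\theta$ in (7).

**Theorem 3.** *Under the assumptions of Section 3.1, let $k=k(p)\ge1$ be deterministic.*

*(a) If $k-k_T\to-\infty$, then $D_k'\to1$ in probability.*

*(b) If $d_1=d_2$ and $k-k_T\to+\infty$, then $D_k'\to0$ in probability.*

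For equal degrees there are thus three regimes. Before $k_T$ both updates are wrong. Between $k_T$ and $k_\theta$ the coefficients are asymptotically singular with respect to their target, yet the precisions drawn from them have the right law. After $k_\theta$ both updates are right.

The error made with a bounded number of iterations persists at stationarity. Write $\vartheta=(T_1,T_2,\tau)$, and let $\vartheta^*$ be the value that generated the data. Consider the Markov chain on $\vartheta$ that runs the CG sampler from zero, applies (7) to its output, and updates $\tau$ by any rule.

**Corollary 1.** *Fix $k_0$. Suppose that CG stops after between $1$ and $k_0$ iterations, possibly adaptively, whenever $\vartheta$ lies in a fixed neighborhood of $\vartheta^*$. Then there is $\varepsilon>0$ such that every invariant distribution $\Pi$ of the chain satisfies*
$$\Pi(\|\vartheta-\vartheta^*\|\le\varepsilon)\le\tfrac12+o_P(1).$$

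The chain is therefore inconsistent for the precisions. Since $\bar Q$ has bounded condition number, the corollary covers any fixed tolerance in $(0,1)$ for the preconditioned relative residual $\|M^{-1/2}(Q\theta^k-b)\|/\|M^{-1/2}b\|$.

## 6 A lower bound for local solvers

One might hope to improve $\rho$ by changing the solver. We call a solver for $Q\theta=b$ *$(r,B)$-local* if its output at each level $u$ is a function of two inputs:

- the entries $b_v$ at levels $v$ within distance $r$ of $u$ in the design graph;
- a common message of $B$ bits, which is an arbitrary function of $b$.

These functions may be nonlinear and may depend in any way on $V$, $y$ and the precisions. The output for the intercept is unrestricted.

The class contains CG with any preconditioner applied through diagonal scalings and products with the blocks of $Q$. An example is symmetric successive over-relaxation (SSOR) with levels ordered by factor. In that case $r$ counts successive products with the blocks linking the two factors. The message holds the inner products and the intercept entries, in finite precision.

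**Theorem 4.** *Under the assumptions of Section 3.1 there is $c>0$ with the following property. Let $r=r(p)\geq 0$ satisfy $k_\theta-r\to\infty$, and let $B\le cp\beta^{-r}$. With probability tending to one over the design, every $(r,B)$-local solver $\tilde\theta$ satisfies*
$$\mathbb E\big[\|\tilde\theta-\theta\|_Q\mid V,y\big]\ge c\,s_r\qquad\text{for every }y.$$

The permitted message length is at least $cp^\delta$. By Proposition 1, Jacobi-preconditioned CG achieves a smaller error, averaged over $y$, after $r+O(1)$ iterations. In this range it is optimal up to an additive constant in the number of rounds.

## 7 Comparison with existing works

The closest work is PPZ, from which we take the model, the sampler and the random design. Kündig and Sigrist (2025) extend its spectral analysis to SSOR preconditioning and obtain better effective condition numbers. An SSOR iteration uses several rounds of communication, so this does not conflict with Theorem 4. Both papers analyze CG through the spectrum of the preconditioned matrix, whereas Theorems 1–3 concern the law of its output.

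Gilavert, Moussaoui and Idier (2015) pointed out that truncating CG changes the target, and corrected this with an accept–reject step. Fox and Parker (2017) studied the mean and covariance of polynomially accelerated linear samplers. Deift and Trogdon (2021) proved that CG errors concentrate for Wishart matrices.

Logarithmic dependence on the dimension is known in the worst-case query complexity of Gaussian sampling; see Chewi et al. (2024) and, for recent work, Zhou and Suzuki (2026). Worst-case bounds do not determine the behavior on a given family of sparse designs. We are not aware of an earlier cutoff theorem for the CG sampler, or of an earlier sharp threshold for the variance update.

Several of our tools have precedents. Gratton et al. (2014) studied the derivative of the CG map. The growth of the norm of the iterates is due to Steihaug (1983), and Lemma 2 is in the spirit of the identities of Hestenes and Stiefel (1952). Our collision estimate follows Broder and Shamir (1987), and comparison with the tree also underlies the random walk cutoff of Lubetzky and Sly (2010). That locality limits CG is familiar for discretized differential equations (see Rüde, 2026). Theorem 4 gives a matching bound that also allows nonlinear operations and a global message.

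## 8 Discussion

On random biregular designs with fixed degrees, the constant iteration count of PPZ cannot be upgraded to accuracy in total variation or to consistent inference on the precisions. Accuracy in total variation costs a logarithmic factor, whose constant is given by (2) and (5).

Several cases remain open. With more than two factors the analogue of (6) can fail, and our comparison with the tree then stops before the expected cutoff. We have not treated irregular designs, growing degrees, warm starts or rounding errors. For $d_1\ne d_2$ we prove only that $k_T$ is a lower bound for the variance update. Finally, Theorem 4 concerns solver error and communication rounds. It does not exclude savings in arithmetic per round, or samplers that avoid solving $Q\theta=b$.

## A List of symbols

| Symbol | Meaning |
|---|---|
| $\xi=a+g$ | Whitened exact draw, its mean and its noise |
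| $q_k,\ e_k$ | CG error polynomial and whitened error |
| $\mathcal P_k,\ \mathcal P_k^1$ | Polynomials of degree at most $k$; those with $f(0)=1$ |
| $\beta,\ \rho,\ s_k$ | Growth rate of the tree, rate of CG, and $\sqrt p\,\rho^k$ |
| $A,\ R$ | Adjacency matrix of the design, and random-effects block of $\bar Q$ |
| $\mathcal C,\ \mathcal H$ | Vectors constant on each factor, and their orthogonal complement |
| $f_{\mathcal H}$ | $f(\bar Q)$ times the orthogonal projector onto $\mathcal H$ |

## B Proofs

We write $q=q_k$ and $e=e_k$ when $k$ is clear.

### B.1 General Gaussian targets

**Proof of Lemma 1.** When all $\xi_i\ne0$, the vectors $\bar Q\xi,\dots,\bar Q^k\xi$ are linearly independent. Hence $q$ is unique and depends smoothly on $\xi$.

Differentiating $e=q(\bar Q)\xi$ gives $(I-P)\,de=(I-P)q(\bar Q)\,d\xi$, because the change in the coefficients contributes a vector in the range of $P$. Differentiating $\xi^T\bar Q^le=0$ gives
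$$(\bar Q^l\xi)^T\big(q(\bar Q)\,d\xi+de\big)=0,\qquad 1\le l\le k.$$
Thus $P\,de=-Pq(\bar Q)\,d\xi$, and so $de=(I-2P)q(\bar Q)\,d\xi$.

For injectivity, let $\xi,\tilde\xi\in\Omega$ have polynomials $q,\tilde q$ and the same image $v$. Then $v_i=(1-q(\mu_i))\xi_i\neq0$, and likewise for $\tilde\xi$. Apply (3) with $f=q-\tilde q$ at both points and subtract. With $\phi(t)=t/(1-t)^2$, this gives
$$\sum_i v_i^2\,\big[\phi(q(\mu_i))-\phi(\tilde q(\mu_i))\big]\big[q(\mu_i)-\tilde q(\mu_i)\big]=0.$$
Since $\phi$ is strictly increasing on $(-1,1)$, we have $q(\mu_i)=\tilde q(\mu_i)$ for every $i$. Therefore $\xi=\tilde\xi$. ∎

For a symmetric matrix $S$ define
$$L(S)=g^TS\xi-\operatorname{tr}S,\qquad \|S\|_a^2=\|S\|_F^2+\|Sa\|^2.$$
The $O_P$ bounds in the next lemma are uniform in the target. They can therefore be applied conditionally on $(V,y)$.

**Lemma 3.** *Let $k\ge1$.*

*(a) For fixed $S$, $\mathbb E L(S)^2\le2\|S\|_a^2$. Over a fixed linear space of symmetric matrices of dimension at most $k+1$, $\sup|L(S)|/\|S\|_a=O_P(\sqrt k)$.*

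*(b) $\|q(\bar Q)\|_F=O_P(k)\|e\|$ and $\|q(\bar Q)\|_a=O_P(k^{3/2})\|e\|$.*

*Proof.* (a) The variable $L(S)$ has mean zero and variance $2\|S\|_F^2+\|Sa\|^2$. The squared supremum equals $\sum_lL(S_l)^2$ for any basis $(S_l)$ that is orthonormal for $\|\cdot\|_a$.

(b) Let $\ell_i$ be the diagonal entries of the orthogonal projector onto $\{(f(\mu_i))_i:f\in\mathcal P_k\}$. Then $\sum_i\ell_i\le k+1$, and $f(\mu_i)^2\le\ell_i\|f(\bar Q)\|_F^2$ for all $f\in\mathcal P_k$.

We have $\mathbb P(|\xi_i|\le t)\le t$. By Markov's inequality, $\sum_{i:|\xi_i|\le t}\ell_i\le1/2$ with probability at least $1-2t(k+1)$. On that event $\|e\|^2\ge t^2\|q(\bar Q)\|_F^2/2$, which gives the first bound. The second follows from $q(\bar Q)a=e-q(\bar Q)g$ and
$$\|q(\bar Q)g\|^2\le\|q(\bar Q)\|_F^2\sum_i\ell_ig_i^2=O_P(k)\|q(\bar Q)\|_F^2.\qquad∎$$

**Lemma 4.** *Suppose that*
$$\|e\|+\|q(\bar Q)\|_F+|\operatorname{tr}(Pq(\bar Q))|+|L(q(\bar Q))|\to0\quad\text{in probability}. \tag{8}$$
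*Then the total variation distance between the laws of $F(\xi)$ and $\xi$ tends to zero. For a random target, the conditional distance tends to zero in probability.*

*Proof.* We may assume that Lemma 1 applies, since otherwise CG is exact. By (8), $\mathbb P(\xi\in\Omega)\to1$. Put $J=(I-2P)q(\bar Q)$. As $I-2P$ is orthogonal, $J$ and $q(\bar Q)$ have the same singular values. Hence $F$ is a diffeomorphism from $\Omega$ onto its image.

By change of variables, one minus the total variation distance is at least $\mathbb E[1_\Omega\min(1,\Lambda)]$, where
$$\log\Lambda=g^Te-\tfrac12\|e\|^2+\log|\det(I-J)|.$$
On $\Omega$, the series for the logarithm gives $\big|\log|\det(I-J)|+\operatorname{tr}J\big|\le\|J\|_F^2$. Therefore
$$|\log\Lambda|\le|L(q(\bar Q))|+2|\operatorname{tr}(Pq(\bar Q))|+\tfrac12\|e\|^2+\|q(\bar Q)\|_F^2.$$
The result follows by bounded convergence. For a random target, also average over the target. ∎

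**Proof of Theorem 1.** We have $|\operatorname{tr}(Pq(\bar Q))|\le\sqrt k\,\|q(\bar Q)\|_F$. By Lemma 3, the sum in (8) is $O_P(k^2)\|e\|$. Apply Lemma 4. ∎

**Proof of Lemma 2.** By (3), $q$ is orthogonal to $\mathcal P_{k-1}$ for the measure $\sum_i\mu_i\xi_i^2\delta_{\mu_i}$. Its norm is nonzero because $e\ne0$. It is thus the orthogonal polynomial of degree $k$, whose zeros lie in the convex hull of the support.

Put $h(\lambda)=(1-q(\lambda))/\lambda$, so that $h(0)=\sum_l\lambda_l^{-1}$. Applying (3) to $h-h(0)q$ gives
$$\langle x^k,x-x^k\rangle=e^Th(\bar Q)\xi=h(0)\|e\|^2.$$
Now expand $\|x^k+(x-x^k)\|^2$. ∎

### B.2 Polynomials of the design

Put $m_j=T_j+\tau d_j$, $\gamma=\tau/\sqrt{m_1m_2}$ and $\omega_j=\sqrt{\tau d_j/m_j}<1$. The random-effects block of $\bar Q$ is $R=I+\gamma A$, and $\|\gamma A\|_{\rm op}=\omega_1\omega_2<1$.

Let $\mathcal H$ consist of the vectors with zero intercept and zero sum in each factor. Its orthogonal complement $\mathcal C$ has dimension three. Both spaces are invariant under $Q$ and $M$. On $\mathcal H$ we have $\bar Q=R$. On $\mathcal C$, in the natural orthonormal basis,
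$$\bar Q=\begin{pmatrix}1&\omega_1&\omega_2\\ \omega_1&1&\omega_1\omega_2\\ \omega_2&\omega_1\omega_2&1\end{pmatrix}.$$
This matrix is positive definite and does not depend on $p$. The spectrum of $\bar Q$ therefore lies in $[c,3]$. We choose its eigenbasis inside $\mathcal C\cup\mathcal H$.

Centering gives $V^Ty\in\mathcal H$, so $a\in\mathcal H$ and $\xi_{\mathcal C}$ is standard normal. Write $U=V^TV$. Given only $V$, the projection $b_{\mathcal H}$ is a centered Gaussian vector with covariance
$$\tau^2UT^{-1}U+\tau U+Q=QT^{-1}Q\quad\text{on }\mathcal H.$$
Consequently
$$\theta_{\mathcal H}\mid V\sim\mathcal N(0,T^{-1})\ \text{ on }\mathcal H,\qquad \mathbb E[\xi\xi^T\mid V]\preceq CI. \tag{9}$$

Let $\tilde A$ be the adjacency operator of the infinite $(d_1,d_2)$-biregular tree, and put $\tilde R=I+\gamma\tilde A$ and $\beta_j=d_j-1$. Every nonzero point $z$ of the spectrum of $\tilde A$ satisfies $|z^2-\beta_1-\beta_2|\le2\beta$ (Godsil and Mohar, 1988). In particular $z^2\le d_1d_2$, so $\tilde R$ has a bounded inverse. With $o_j$ a vertex of type $j$, define a norm on polynomials by
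$$\|f\|_\circ^2=\sum_{j=1}^2G_j\|f(\tilde R)\delta_{o_j}\|^2.$$

**Lemma 5.** *At distance $n$ from $o_j$, the entries of $\tilde R^{-1}\delta_{o_j}$ have sign $(-1)^n$ and absolute value of order $(\rho^2/\beta)^{n/2}$. Moreover,*
$$c\,s_k\le\min_{f\in\mathcal P_k^1}\|f\|_\circ\le Cs_k\qquad\text{for all }k\ge0.$$

*Proof.* Put $t_j=\gamma(1+\beta_j\rho^2/\beta)$. Equation (5) gives $t_1t_2=\rho^2/\beta$. Consider the function that equals one at the root and is multiplied by $-t_j$ on each outward step into a vertex of type $j$. The sphere of radius $n$ has order $\beta^n$ vertices, so this function is square summable.

Since $-t_j+\gamma+\gamma\beta_jt_1t_2=0$, its image under $\tilde R$ vanishes away from the root. It is therefore a nonzero multiple of the corresponding column of $\tilde R^{-1}$. The multiple is positive because $\tilde R$ is positive definite. This proves the first assertion.

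For $f\in\mathcal P_k^1$, the operator $\tilde R^{-1}f(\tilde R)$ differs from $\tilde R^{-1}$ by a polynomial in $\tilde R$ of degree less than $k$. Their columns thus agree on the sphere of radius $k$, where they have norm of order $\rho^k$. This gives the lower bound.

For the upper bound, the case $k=0$ is immediate. For $k\ge1$ let $n=\lfloor(k-1)/2\rfloor$, let $C_n$ be the Chebyshev polynomial, and take
$$f(\lambda)=(1-\lambda)\frac{C_n(u(\lambda))}{C_n(u(0))},\qquad u(\lambda)=\frac{(\lambda-1)^2/\gamma^2-\beta_1-\beta_2}{2\beta}.$$
We have $u(0)=(\rho^2+\rho^{-2})/2$, so $C_n(u(0))\ge\rho^{-2n}/2$. On the spectrum of $\tilde R$, either $\lambda=1$ or $|u(\lambda)|\le1$. Hence $|f|\le C\rho^k$ there. ∎

**Lemma 6.** *(a) For every design and every $f\in\mathcal P_k$,*
$$\|f_{\mathcal H}\|_{\rm op}\le\|f(R)\|_{\rm op}\le C(\beta^k/p)^{1/2}\|f\|_\circ.$$

*(b) With probability tending to one, both $\|f(R)\|_F$ and $\|f_{\mathcal H}\|_F$ lie between $\frac12\|f\|_\circ$ and $2\|f\|_\circ$ for all $f\in\mathcal P_{\bar k}$.*

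*(c) For any deterministic $n\le\bar k$, with probability tending to one, at least nine tenths of the levels have at least $c\beta^n$ levels at distance exactly $n$.*

*Proof.* Generate the graph by numbering the half-edges at each level and matching the two sides uniformly. The result is simple with probability tending to $e^{-\beta^2/2}$ (Békéssy et al., 1972), and is then a uniform design. It suffices to work with this matching.

Label the vertices of the rooted tree by words. The first letter selects a half-edge at the root. Each later letter selects, by rank, a half-edge other than the one just used. Following a word from level $u$ defines a covering map $\pi_u$. If $\hat f_u$ denotes $f(\tilde R)\delta_o$ for a root $o$ of the same type as $u$, then
$$f(R)_{uv}=\sum_{w:\,\pi_u(w)=v}\hat f_u(w). \tag{10}$$
For $f\in\mathcal P_k$ we have $\|\hat f_u\|_1\le C\beta^{k/2}\|\hat f_u\|_2$. The operator norm of a symmetric matrix is at most its largest absolute row sum, which proves (a).

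Now fix distinct words $w,w'$ of length at most $\bar k$, and reveal the matching along the subtree that joins them to the root. A collision $\pi_u(w)=\pi_u(w')$ requires one of at most $2\bar k$ steps to reach a level already visited. Until that happens, each step does so with probability at most $C\bar k/p$. Thus
$$\mathbb P\big(\pi_u(w)=\pi_u(w')\big)\le C\bar k^2/p. \tag{11}$$

Let $f,h\in\mathcal P_{\bar k}$ have unit $\circ$-norm. By (10), the difference between $\operatorname{tr}(f(R)h(R))$ and $\langle f,h\rangle_\circ$ comes only from collisions. Its expected absolute value is at most
$$\frac{C\bar k^2}{p}\sum_u\|\hat f_u\|_1\|\hat h_u\|_1\le C\bar k^2p^{-\delta}.$$
Summing over pairs in an orthonormal basis shows that, uniformly on $\mathcal P_{\bar k}$,
$$\|f(R)\|_F^2=\big(1+O_P(\bar k^4p^{-\delta})\big)\|f\|_\circ^2.$$
Restriction to $\mathcal H$ removes two eigenvalues, whose contribution is negligible by (a). This proves (b).

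By (11), a given word of length $n$ collides with some other word of length at most $n$ with probability $O(\bar k^2p^{-\delta})$. The words that do not collide lead to distinct levels at distance exactly $n$. Markov's inequality gives (c). ∎

From now on we work on the design event in Lemma 6(b).

**Proof of Proposition 1.** Let $\chi$ be the characteristic polynomial of $\bar Q$ on $\mathcal C$, normalized by $\chi(0)=1$. For $k\ge3$, let $f\in\mathcal P^1_{k-3}$ minimize $\|f\|_\circ$. The polynomial $\chi f$ annihilates $\mathcal C$, and $\chi$ is bounded on $[0,3]$. By (9) and Lemmas 5 and 6,
$$\mathbb E[\|e_k\|^2\mid V]\le C\|f_{\mathcal H}\|_F^2\le Cs_k^2.$$
For $k<3$ use the constant polynomial.

For the lower bound, condition on $(V,y)$. Take a basis of $\mathcal P_{\bar k}$ that is orthonormal for $f\mapsto\|f_{\mathcal H}\|_a$. For basis elements $f$ and $h$, the variable $\xi^Tf_{\mathcal H}h_{\mathcal H}\xi$ has mean $1_{f=h}$. By Lemma 6, its variance is
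$$2\|f_{\mathcal H}h_{\mathcal H}\|_F^2+4\|f_{\mathcal H}h_{\mathcal H}a\|^2\le4\|f_{\mathcal H}\|_{\rm op}^2\le Cp^{-\delta}.$$
Hence there is $\epsilon_p=O_P(\bar kp^{-\delta/2})$, uniformly in $y$, such that
$$\big|\,\|f_{\mathcal H}\xi\|^2-\|f_{\mathcal H}\|_a^2\,\big|\le\epsilon_p\|f_{\mathcal H}\|_a^2\qquad\text{for all }f\in\mathcal P_{\bar k}. \tag{12}$$
When $\epsilon_p\le1/2$, Lemmas 5 and 6 give, for all $k\le\bar k$,
$$\|e_k\|\ge\tfrac12\|(q_k)_{\mathcal H}\|_a\ge c\,s_k.\qquad∎$$

We record two consequences. First,
$$\|(q_k)_{\mathcal H}\|_a=O_P(s_k)\qquad\text{for }k\le\bar k. \tag{13}$$
Second, for $k>\bar k$, comparison with the polynomial $(1-\lambda/3)^{k-\bar k}q_{\bar k}(\lambda)$ gives $\|e_k\|\le(1-c)^{k-\bar k}\|e_{\bar k}\|$. As $s_{\bar k}=O(p^{-\delta/2})$,
$$\sup_{k\ge\bar k}k^2\|e_k\|\to0\quad\text{in probability}. \tag{14}$$

### B.3 The two thresholds

**Proof of Theorem 2(a).** Here $s_k\to\infty$. By passing to subsequences, we may assume that $k$ is bounded or that $k\to\infty$. In each case we give a test, depending on $(V,y)$, whose two error probabilities tend to zero under the joint law. Its conditional error probabilities then tend to zero in probability.

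Suppose $k$ is bounded. We have $\|\xi\|^2=\|a\|^2+p+O_P(\sqrt p)$, and (3) gives $\|F(\xi)\|^2=\|\xi\|^2-\|e\|^2$. By Proposition 1, $\|e\|^2$ is at least a constant times $p$ with probability tending to one. The squared norm therefore separates the two laws.

Suppose $k\to\infty$. Let $h$ minimize $\|h_{\mathcal H}\|_F$ over $\mathcal P_k^1$. This polynomial depends only on $V$. By Lemmas 5 and 6 and by (6),
$$c\,s_k\le\|h_{\mathcal H}\|_F\le Cs_k,\qquad \sqrt k\,\|h_{\mathcal H}\|_{\rm op}\le C\sqrt k\,(\beta\rho^2)^{k/2}\to0.$$
Minimality gives $\operatorname{tr}(h_{\mathcal H}f_{\mathcal H})=\|h_{\mathcal H}\|_F^2$ for every $f\in\mathcal P_k^1$, including the random polynomial $q$.

Define $\Psi(v)=(v-a)^Th_{\mathcal H}(v-a)-\operatorname{tr}h_{\mathcal H}$. Then $\Psi(\xi)=O_P(s_k)$, while
$$\Psi(F(\xi))=\Psi(\xi)-2\|h_{\mathcal H}\|_F^2-2L(h_{\mathcal H}q_{\mathcal H})+e^Th_{\mathcal H}e.$$
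By Lemma 3(a) and (13),
$$|L(h_{\mathcal H}q_{\mathcal H})|\le O_P(\sqrt k)\,\|h_{\mathcal H}\|_{\rm op}\|q_{\mathcal H}\|_a=o_P(s_k).$$
Also $e^Th_{\mathcal H}e=o_P(s_k^2)$. The event $\{\Psi<-\|h_{\mathcal H}\|_F^2\}$ thus has probability tending to zero under the target and to one under the sampler. ∎

**Proof of Theorem 2(b).** For $k>\bar k$, use (14) and the proof of Theorem 1. Assume therefore that $k\le\bar k$ and $s_k\to0$. We verify (8).

Proposition 1 gives $\|e\|=o_P(1)$. For each of the three eigenvectors in $\mathcal C$ we have $|q(\mu_i)|\le\|e\|/|\xi_i|=o_P(1)$. Their contribution to every term in (8) is therefore $o_P(1)$.

On $\mathcal H$, (13) gives $\|q_{\mathcal H}\|_F=o_P(1)$. Lemma 6 then gives $|\operatorname{tr}(Pq_{\mathcal H})|\le k\|q_{\mathcal H}\|_{\rm op}=o_P(1)$.

It remains to bound $L(q_{\mathcal H})$. Define the Hilbert norm
$$n(f)^2=\|f_{\mathcal H}\|_a^2+\|f(\bar Q)\xi_{\mathcal C}\|^2,$$
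and let $\bar q$ minimize it over $\mathcal P_k^1$. By (12), $\|f(\bar Q)\xi\|^2$ lies between $(1-\epsilon_p)n(f)^2$ and $(1+\epsilon_p)n(f)^2$. When $\epsilon_p\le1/2$, the optimality of $q$ and Pythagoras' theorem give
$$n(\bar q)\le n(q)\le2\|e\|,\qquad n(q-\bar q)^2=n(q)^2-n(\bar q)^2\le4\epsilon_p\,n(\bar q)^2.$$

The polynomial $\bar q$ is a function of $(V,y,\xi_{\mathcal C})$, which is independent of $g_{\mathcal H}$. The conditional second moment of $L(\bar q_{\mathcal H})$ is thus at most $2n(\bar q)^2=o_P(1)$. Finally, Lemma 3(a) gives
$$|L((q-\bar q)_{\mathcal H})|\le O_P(\sqrt k)\sqrt{\epsilon_p}\,\|e\|=o_P(1).$$
So (8) holds, and Lemma 4 completes the proof. ∎

**Proof of Theorem 3.** Write $x_0$ for the intercept entry of $x$ and $x_j$ for its block in factor $j$. Put
$$\Delta_j=\|x_j\|^2-\|x_j^k\|^2=m_j\big(\|\theta_j\|^2-\|\theta_j^k\|^2\big).$$
The spectrum of $\bar Q$ lies in $[c,3]$, and $(x_0^k)^2\le2x_0^2+2\|x-x^k\|^2$. Lemma 2 therefore gives
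$$\tfrac23k\|e\|^2-x_0^2\le\Delta_1+\Delta_2\le Ck\|e\|^2+x_0^2. \tag{15}$$
Here $x_0=O_P(1)$. Also
$$\frac{ks_k^2}{\sqrt p}=\frac{k}{\log p}\,\rho^{2(k-k_T)},$$
which tends to infinity in case (a) and to zero in case (b).

(a) By (9), $\|\theta_j\|^2=G_j/T_j+O_P(\sqrt p)$. By Lemma 2, $\|\theta_j^k\|^2=O_P(p)$. If (7) is applied to any vector $v$ with $\|v_j\|^2=O_P(p)$, concentration of the gamma distribution gives
$$G_j/T_j'=\|v_j\|^2+O_P(\sqrt p). \tag{16}$$
Consider the statistic $\sum_jm_jG_j(1/T_j-1/T_j')$. It is $O_P(\sqrt p)$ under the exact update. Under the CG update it is at least $cks_k^2-O_P(\sqrt p)$, by (15) and Proposition 1. It therefore separates the two laws.

(b) Proposition 1 and (14) give $k\|e\|^2=o_P(\sqrt p)$ and $k^{3/2}\|e\|=o_P(\sqrt p)$. By (15), $\Delta_1+\Delta_2=o_P(\sqrt p)$. We show that each summand is $o_P(\sqrt p)$.

Let $E_j$ project onto the part of $\mathcal H$ supported on factor $j$, and put $W_j(f)=x^TE_jf_{\mathcal H}x$. Since $\|x_{\mathcal C}\|=O_P(1)$,
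$$\Delta_j=2W_j(q)+O_P(\|e\|+\|e\|^2).$$
Hence $W_1(q)+W_2(q)=o_P(\sqrt p)$.

By (9), given $V$, the vector $x_{\mathcal H}$ is a centered Gaussian with covariance $\sigma_1^2E_1+\sigma_2^2E_2$, where $\sigma_j^2=m_j/T_j$. Put
$$Y(f)=\sigma_1^{-2}W_1(f)-\sigma_2^{-2}W_2(f).$$
For fixed $f$, this variable has variance at most $C\|f_{\mathcal H}\|_F^2$ and mean $\operatorname{tr}(E_1f_{\mathcal H})-\operatorname{tr}(E_2f_{\mathcal H})$.

That mean is zero. Indeed, $\bar Q-I$ is block off-diagonal on $\mathcal H$, and its block $X$ is square because $d_1=d_2$. Odd powers have zero diagonal blocks, and $\operatorname{tr}(XX^T)^n=\operatorname{tr}(X^TX)^n$ for every $n\ge0$.

Expanding in an orthonormal basis as in Lemma 3(a), and then using Lemma 3(b), gives
$$|Y(q)|\le O_P(\sqrt k)\|q_{\mathcal H}\|_F=O_P(k^{3/2})\|e\|=o_P(\sqrt p).$$
Thus each $W_j(q)$, and so each $\Delta_j$, is $o_P(\sqrt p)$.

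The exact and approximate rates in (7) consequently have ratio $u_j=1+o_P(p^{-1/2})$. The Kullback–Leibler divergence between the corresponding gamma laws is
$$(\alpha_j+G_j/2)(u_j-1-\log u_j)=o_P(1).$$
Pinsker's inequality and averaging over $b$ finish the proof. ∎

**Proof of Corollary 1.** The event in Lemma 6(b) concerns polynomials in $A$, so it applies to every $\vartheta$. The other constants are uniform in a compact neighborhood of $\vartheta^*$, and (12) is uniform in $y$. By (15), there is $c_0>0$, depending on $k_0$, such that $\Delta_1+\Delta_2\ge c_0p$ simultaneously for $1\le k\le k_0$. This holds with conditional probability $1-o(1)$, uniformly in $y$ and in $\vartheta$ in that neighborhood.

With probability tending to one, $\|y\|^2\le Cp$. On this event, $\|\theta_j\|^2$ has conditional variance $O(p)$. On $\mathcal H$, the matrix $Q$, its inverse and its derivatives in $\vartheta$ have bounded norm. Hence the conditional mean of $\|\theta_j\|^2$ changes by at most $C\varepsilon p+O(1)$ over $\mathcal E=\{\vartheta:\|\vartheta-\vartheta^*\|\le\varepsilon\}$. At $\vartheta^*$ that mean is $G_j/T_j^*+o_P(p)$, by (9).

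Combine these facts with (16). From any $\vartheta\in\mathcal E$, the next state satisfies
$$\sum_jm_j(\vartheta)\,G_j\big(1/T_j^*-1/T_j'\big)\ge(c_0/2-C\varepsilon)p$$
with probability $1-o_P(1)$, uniformly over $\mathcal E$. If the next state lay in $\mathcal E$, the left side would be at most $C\varepsilon p$. For small $\varepsilon$, the chain therefore leaves $\mathcal E$ in one step with probability $1-o_P(1)$. Invariance gives $\Pi(\mathcal E)\le o_P(1)+1-\Pi(\mathcal E)$. ∎

### B.4 Local solvers

We use the following case of Finner's (1992) inequality. Let $Y_1,\dots,Y_n$ be nonnegative functions of independent random variables, and suppose that each variable enters at most $m$ of the functions. Then
$$\mathbb E\prod_iY_i\le\prod_i(\mathbb EY_i^m)^{1/m}. \tag{17}$$

**Proof of Theorem 4.** Condition on $V$, $y$ and the vector $\eta$ in (4). Then $x$ is a constant plus $\bar Q^{-1}D\zeta$, where $D=M^{-1/2}T^{1/2}$ is diagonal, and is constant and positive on each factor.

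The random-effects part of $\bar Q^{-1}D\zeta$ differs from $R^{-1}D\zeta$ only through the projection of $\zeta$ on $\mathcal C$. The difference has expected norm $O(1)$, which is negligible because $s_r\to\infty$. Moreover, $\|\tilde\theta-\theta\|_Q\ge c\|M^{1/2}\tilde\theta-x\|$.

After subtracting the locally known terms at each level, it therefore suffices to prove $\mathbb E\|\tilde t-t\|\ge c\,s_r$. Here
$$t_u=\sum_{v:\,\mathrm{dist}(u,v)>r}(R^{-1})_{uv}D_{vv}\zeta_v,$$
and $\tilde t_u$ is any function of the message and of the $\zeta_v$ within distance $r$ of $u$.

*The missing term is small at most levels.* Let $f\in\mathcal P^1_{r+1}$ minimize $\|f\|_\circ$. The matrices $R^{-1}$ and $R^{-1}f(R)$ agree at distances greater than $r$. Lemmas 5 and 6(b) give $\sum_u\mathbb Et_u^2\le Cs_r^2$.

Let $S_u$ be the set of levels at distance $r+1$ from $u$. By Markov's inequality and Lemma 6(c), there is a set $\mathcal U$ of at least $p/2$ levels such that
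$$\mathbb Et_u^2\le C\rho^{2r},\qquad |S_u|\ge c\beta^r\qquad\text{for all }u\in\mathcal U.$$

*The missing term is correlated with the next sphere.* Formula (10) also holds for $R^{-1}$, by the Neumann series. The graph is bipartite, so all terms of that sum have the same sign. Lemma 5 thus gives $(-1)^{r+1}(R^{-1})_{uv}\ge c(\rho^2/\beta)^{r/2}$ for $v\in S_u$. For $u\in\mathcal U$ put
$$Z_u=(-1)^{r+1}|S_u|^{-1/2}\sum_{v\in S_u}\zeta_v.$$
Then $\mathbb E[t_u\operatorname{sign}Z_u]=\sqrt{2/\pi}\;\mathbb E[t_uZ_u]\ge c\rho^r$.

Let $\psi$ be truncation to $[-C_1\rho^r,C_1\rho^r]$. Since $|t-\psi(t)|\le t^2/(C_1\rho^r)$, a large constant $C_1$ gives
$$\sum_{u\in\mathcal U}\mathbb E[\psi(t_u)\operatorname{sign}Z_u]\ge cp\rho^r. \tag{18}$$

*A local output cannot reproduce this correlation.* Replace the message by any fixed string, and put $X_u=\psi(\tilde t_u)\operatorname{sign}Z_u$. The two factors are independent, so $\mathbb EX_u=0$. Also $|X_u|\le C_1\rho^r$, and each $\zeta_v$ enters at most $C\beta^r$ of the $X_u$. By (17) and Hoeffding's lemma,
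$$\mathbb E\exp\Big(\lambda\sum_{u\in\mathcal U}X_u\Big)\le\exp\big(C\lambda^2p\beta^r\rho^{2r}\big)\qquad\text{for all real }\lambda.$$
The expected maximum of $\sum_uX_u$ over the $2^B$ strings is therefore at most $C\rho^r\sqrt{p\beta^rB}$. This also bounds its expectation at the actual message.

Since $\psi$ is 1-Lipschitz, (18) and the Cauchy–Schwarz inequality give
$$\sqrt p\;\mathbb E\|\tilde t-t\|\ge cp\rho^r-C\rho^r\sqrt{p\beta^rB}.$$
If $B$ is at most a sufficiently small constant times $p\beta^{-r}$, the right side is at least $cp\rho^r/2$. Dividing by $\sqrt p$ proves the theorem. ∎
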